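\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Stabilization by a prescribed multiplicative noise with application to momentum unloading of a satellite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper deals with a satellite that is controlled by two rotors and disturbed by a zero-mean It\^o torque, which is linear in the two controlled angular velocities. Without the disturbance, conservation of angular momentum makes it impossible to stop both the body and the rotors from a state with nonzero momentum. We prove that, for every nonzero noise intensity and with no bound on the torques, a continuous time-invariant feedback stabilizes the attitude, the angular velocity and the rotor speeds globally in probability. The convergence is almost surely exponential. The infimum, over such feedback laws, of the probability that the momentum $K$ reaches a level $a\ge |K(0)|$ equals $|K(0)|/a$. The proof rests on a general sufficient condition for stabilizability, expressed by Liouville properties of viscosity subsolutions. The same condition settles the case of two jet torques.
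\end{abstract}

\section{Introduction}

Internal torques do not change the angular momentum of a satellite. For this reason a satellite with rotors is not controllable in the full state space~\cite{Cr}. Its attitude is commonly stabilized with two rotors under the assumption of zero momentum~\cite{KMR}, and the rotors are unloaded by external torques of known direction (see, e.g.,~\cite{SC}). With two jet torques the obstacle is topological. Time-varying stabilizers exist~\cite{MS}, but continuous time-invariant ones do not~\cite{Br,BI}. Global stabilization by continuous feedback is impossible even with three torques~\cite{BB}.

Zuyev and Vasylieva~\cite{ZV} added the terms $\sigma\omega_i\,dW$, $i=1,2$, to the equations for the controlled angular velocities in both models. They compensated this noise and stabilized one axis of the body, leaving the spin and the rotor speeds free. The reason they give for stabilizing only a part of the variables is the geometric integral $|\nu|^2=\mathrm{const}$. That obstacle disappears when $\nu$ is regarded as a point of the unit sphere. We therefore ask whether the noise in these models can be used to stabilize all the remaining variables.

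It is classical that noise can stabilize~\cite{Kh}. The papers~\cite{NTWY,Ni} inject a designed noise into the inputs and, in particular, stabilize the Brockett integrator. The recent work~\cite{El} obtains global stabilization on compact manifolds in this way for fully actuated systems. A given measurement noise removes the obstruction on the circle in~\cite{HSM}. In those problems the noise overcomes a topological obstruction for a controllable system. Here the noise is prescribed, has rank at most one, and vanishes on a set of codimension two. In the rotor case it must also overcome a conservation law, although it has zero mean.

Our main application is that the satellite with two rotors can be stabilized at rest, by a continuous feedback with unconstrained torques, if and only if $\sigma\neq0$. We also find the optimal bound for the distribution of its peak momentum. Section~2 contains the definitions, and Section~3 gives the general stabilizability conditions. Jets and rotors are treated in Sections~4 and~5.

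\section{Stabilizing feedback and subsolutions}

Let $N=Q\times\mathbb R^d$, where $Q$ is a compact manifold, and let $n=\dim N$. We study the It\^o system
\begin{equation}\label{sys}
dy=F(y,v)\,dt+H(y,v)\,dW,\qquad dv=u\,dt+\sigma v\,dW,
\end{equation}
with state $x=(y,v)\in N\times\mathbb R^2$, control $u\in\mathbb R^2$, and a scalar Wiener process $W$. The coefficients are smooth, $H$ takes values in $\mathbb R^d$, and $H(y,0)=0$. Fix a point $0\in N$, put $Y=N\setminus\{0\}$, and define
$$
L_v\varphi=F(y,v)\cdot\nabla\varphi+\tfrac12\,H(y,v)^T\,\nabla^2\varphi\;H(y,v).
$$

Near $0$ we use a chart of $Q$ and linear coordinates on $\mathbb R^d$. Let $\delta_hy=(h^{r_1}y_1,\dots,h^{r_n}y_n)$ with positive integer weights $r_i$. Let $\|y\|$ be positive and smooth for $y\ne0$, with $\|\delta_hy\|=h\|y\|$. \emph{We assume throughout that $\delta_h^{-1}F(\delta_hy,hv)$ and $\delta_h^{-1}H(\delta_hy,hv)$ converge in $C^1_{\rm loc}$ to smooth limits as $h\downarrow0$.} The corresponding operators are denoted by $L^h_v$, and the limit operators on $\mathbb R^n$ by $L_v^0$. Then
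\begin{equation}\label{scale}
L_{hv}(\varphi\circ\delta_h^{-1})(\delta_hy)=L^h_v\varphi(y),
\end{equation}
and the same identity holds with $L^0$ on both sides.

\begin{definition}\label{def1}
A feedback $u(x)$ is called stabilizing if it is continuous, smooth for $x\neq0$, vanishes at $0$, and the closed-loop solutions with $x(0)=x^0\ne0$ have the following properties:
\begin{itemize}
\item almost surely, they exist for all $t\ge0$ and do not reach $0$;
\item $\mathbb P\{\sup_t {\rm dist}(x(t),0)>\varepsilon\}\to0$ as $x^0\to0$, for each $\varepsilon>0$;
\item $\limsup_{t\to\infty}t^{-1}\ln{\rm dist}(x(t),0)\le-\gamma$ almost surely for every $x^0$, with a constant $\gamma>0$.
\end{itemize}
\end{definition}

\begin{definition}
A test function for $f$ at $y$ is a smooth function $\varphi$ such that $\varphi\ge f$ near $y$ and $\varphi(y)=f(y)$. The function $f$ is strict at $y$ if $L_v\varphi(y)<0$ for some test function $\varphi$ and some $v\in\mathbb R^2$. A real upper semicontinuous function that is nowhere strict is called a subsolution.
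\end{definition}

Thus a subsolution satisfies $L_vf\ge0$ in the viscosity sense for all $v$. We use the same terms for $L^0$. Note that if $f_1\le f_2$, $f_1(y)=f_2(y)$, and $f_2$ is strict at $y$, then so is $f_1$. The following standard facts are needed in the applications.

\begin{lemma}\label{lem}
Let $f$ be real and upper semicontinuous, let $X$ be a smooth vector field, and let $e\in\mathbb R^d$. If $X\varphi(y)\ge0$ for all $y$ and all test functions $\varphi$ at $y$, then $f$ is nondecreasing along the trajectories of $X$. If instead $\partial_e^2\varphi(y)\ge0$ for all of them, then $f$ is convex on lines parallel to $e$.
\end{lemma}

{\em Proof.} We may work in coordinates where $X$ (away from its zeros), or $\partial_e$, is $\partial/\partial y_1$. Suppose that the assertion fails on the $y_1$-axis. Then there are a segment of this axis and a smooth function $\zeta(y_1)$ with $\zeta'<0$ (respectively, $\zeta''<0$) such that $f-\zeta$ is larger at an interior point than at both ends. For large $M$, the function $f-\zeta-M\sum_{i>1}y_i^2$ attains its maximum over a closed cylinder around the segment at an interior point. This gives a test function with the wrong sign. $\square$

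\section{Main result}

\begin{theorem}\label{thm1}
Let $\sigma\ne0$ and $p>0$. Suppose that continuous functions $0\le\ell<g$ on $N$ satisfy the following conditions:
\begin{itemize}
\item[1)] $\ell$ is a subsolution, and $\ell(y)=o(\|y\|^p)$ as $y\to0$;
\item[2)] $g$ has compact sublevel sets and is strict outside a compact set;
\item[3)] $\ell$ is the only subsolution $f$ on $N$ with $\ell\le f\le g$ and $f(0)=0$;
\item[4)] zero is the only subsolution $f$ for $L^0$ on $\mathbb R^n$ with $0\le f\le\|y\|^p$.
\end{itemize}
Then, for each compact set $C\subset N\times\mathbb R^2$ and each $\varepsilon>0$, system~\eqref{sys} has a stabilizing feedback such that
\begin{equation}\label{tail}
\mathbb P\Big\{\sup_{t\ge0}\ell(y(t))\ge a\Big\}\le\frac{\ell(y^0)+\varepsilon}{a}\qquad\text{for all } a>0,\ x^0\in C.
\end{equation}
\end{theorem}

We first treat $v$ as a control and obtain a nonsmooth Lyapunov function of $y$ by Perron's method~\cite{Is}; such functions are studied in~\cite{Ce}. We replace it by a minimum of smooth pieces, in the spirit of patchy and synergistic feedback~\cite{AB,MST}. The main part of the proof (Steps 3--5) turns these pieces into a smooth stochastic control Lyapunov function of $(y,v)$ in the sense of~\cite{Fl}. The useful values of $v$ are placed on a closed curve. The feedback moves $v$ along this curve until it meets one of them, and the noise keeps $v$ from resting anywhere else.

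\medskip
{\em Proof. Step 1: the limit system.} Put $q=e^{-2\pi}$ and $\delta=\delta_q$. Call $\Phi$ self-similar of degree $p$ if $\Phi\circ\delta=q^p\Phi$. Let $\mathcal F$ consist of all such continuous functions on $\mathbb R^n\setminus\{0\}$ that satisfy $0<\Phi\le\|y\|^p$ and are strict for $L^0$ wherever $\Phi<\|y\|^p$. This class contains $\|y\|^p$ and is closed under finite minima. Its infimum $f$, extended by $f(0)=0$, is upper semicontinuous.

Suppose that $f$ is strict at $y^*$, with a test function $\varphi$ and a vector $v$. Then $f(y^*)>0$, because zero is a subsolution. Add $|y-y^*|^4$ to $\varphi$. Take a closed ball $B$ centered at $y^*$ so small that its dilates $\delta^jB$ are disjoint, $\varphi>0$ and $L^0_v\varphi<0$ on $B$, and $\varphi>f$ on $\partial B$. By compactness, there are $\Phi\in\mathcal F$ and $\eta>0$ with $\varphi-\eta>\Phi$ on $\partial B$ and $\varphi-\eta>0$ on $B$. Replace $\Phi$ by $\min(\Phi,\varphi-\eta)$ on $B$, and self-similarly on the dilates. The new function belongs to $\mathcal F$ and is less than $f$ at $y^*$, which is impossible.

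So $f$ is a subsolution, and $f=0$ by~4). Since the annulus $q\le\|y\|\le1$ is compact, some $\Phi_0\in\mathcal F$ is everywhere less than $\|y\|^p$. This function is strict for $L^0$ at every $y\ne0$.

\medskip
{\em Step 2: a global function and its patches.} Let $\underline\Phi<\Phi$ be continuous. A \emph{patch} consists of a closed coordinate ball $D$, a function $\varphi$ smooth near $D$, a vector $v\ne0$, and a number $\eta>0$ such that
\begin{equation}\label{patch}
L_v\varphi<0\ \text{ and }\ \varphi-2\eta>\underline\Phi\ \text{ on } D,\qquad \varphi-2\eta>\Phi\ \text{ on }\partial D.
\end{equation}
Its \emph{core} is the open set $\{y\in D:\varphi<\Phi\}$. Each point where $\Phi$ is strict lies in the core of an arbitrarily small patch: add a quartic term to a test function and subtract a small constant. The vector $v$ can be slightly perturbed.

Apply this to $L^0$, $\Phi=\Phi_0$ and $\underline\Phi=\Phi_0/2$. The cores of finitely many patches and of their dilates $(\delta^jD,\,q^{jp}\varphi\circ\delta^{-j},\,q^jv,\,q^{jp}\eta)$ cover $\mathbb R^n\setminus\{0\}$. By~\eqref{scale}, the dilates with large $j$ are also patches for $L$. Let $\Phi_1(y)$ be the minimum of $\varphi(y)$ over the patches containing $y$. This minimum is never attained on the boundary of a patch. Hence $\Phi_1$ is continuous, positive, self-similar and strict for $L^0$. It is also strict for $L$ in a punctured neighborhood of $0$.

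Choose a continuous function $g_1$ on $Y$ with $\ell<g_1\le g$, equal to $\Phi_1$ near $0$ and to $g$ outside a small neighborhood of $0$. It is strict outside a compact subset of $Y$. Consider the continuous functions $\Phi$ on $Y$ that satisfy $\ell<\Phi\le g_1$, equal $g_1$ outside a compact subset of $Y$, and are strict wherever $\Phi<g_1$. Repeat Step~1 for this class, with $\ell$ in place of zero and without dilates. By~1) and~3), its infimum is $\ell$. So the class contains a function that is less than $\min(g_1,\ell+\varepsilon)$ on any given compact subset of $Y$. Taking this subset large, we get $\Phi>\ell$ such that
\begin{itemize}
\item $\Phi$ is strict at every point of $Y$;
\item $\Phi=\Phi_1$ near $0$, and $\Phi=g$ outside a compact subset of $N$;
\item $\Phi(y)<\ell(y)+\varepsilon$ for $(y,v)\in C$, where $\Phi(0)=0$.
\end{itemize}

Put $\underline\Phi=\max(\ell,\Phi/2)$, which equals $\Phi_1/2$ near $0$. Cover $Y$ by the cores of a locally finite family of patches $(D_\alpha,\varphi_\alpha,v_\alpha,\eta_\alpha)$. Near $0$, let this family consist of the dilates of finitely many patches for $\Phi_1$ and $L^0$, each having disjoint dilates. Call $\alpha\ne\beta$ \emph{neighbors} if $D_\alpha\cap D_\beta\neq\emptyset$. Identify $\mathbb R^2$ with $\mathbb C$, and perturb the $v_\alpha$ so that the angles
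$$
s_\alpha=\arg v_\alpha+\ln|v_\alpha|\pmod{2\pi}
$$
of neighbors are different. The dilates of a patch keep a common angle, since $q=e^{-2\pi}$.

The choices in Steps 3--5 are made with the following convention. Each choice is constrained by finitely many inequalities on each $D_\alpha$. These involve only patches within a bounded number of neighbor steps from $\alpha$, and those containing $F$ or $H$ are strict. After rescaling, the inequalities on $\delta^jD$ become those on $D$ for $L^{q^j}$. A choice made for $L^0$ thus works for all large $j$. \emph{Near $0$ we make all choices self-similarly, and so that they are valid for $L^0$ too.} The other patches are treated individually, and functions of $y$ are glued by partitions of unity. The degree is $1$ for $E_\alpha,c,\rho,\bar r$; it is $p$ for $\Lambda_\alpha,\psi_\alpha,\tau_\alpha,b_0,b$; it is $0$ for $S_\alpha$ and $-2$ for $\mu$.

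\medskip
{\em Step 3: a closed curve through the points $v_\alpha$.} Let $\mathcal L$ be the generator of~\eqref{sys} with $u=0$, and let $Z=H\cdot\nabla_y+\sigma v\cdot\nabla_v$. Take closed discs $E_\alpha\not\ni0$ centered at $v_\alpha$ such that $L_v\varphi_\alpha<0$ on $D_\alpha$ for $v\in E_\alpha$. For a smooth function $c:Y\to(0,\infty)$, put
$$
w=v-c(y),\qquad s=\arg w+\ln|w|\pmod{2\pi}.
$$
Then $Zw=\sigma v-H\cdot\nabla c$ and $Zs={\rm Re}(Zw/w)+{\rm Im}(Zw/w)$. Let $c$ be a sum of bump functions on the balls $D_\alpha$ with small positive coefficients. Then
\begin{equation}\label{trans}
L_v\varphi_\alpha<0\ \text{ and }\ |Zs|>|\sigma|/2\quad\text{if } y\in D_\alpha,\ w\in E_\alpha.
\end{equation}
Also $Zw\neq0$ when $w=0$, because $H(y,c)=O(c)$ and $\nabla c$ is small. Choose $\Lambda_\gamma>0$ such that
\begin{equation}\label{Lam}
|H\cdot\nabla(\varphi_\alpha-\varphi_\beta)|<|\sigma|\Lambda_\gamma/4\quad\text{if } y\in D_\alpha\cap D_\beta\cap D_\gamma,\ w\in E_\gamma.
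\end{equation}

Next take closed arcs $S_\alpha$ centered at $s_\alpha$, so short that the arcs of neighbors are disjoint and
$$
\{w:|w|=|v_\alpha|,\ s\in S_\alpha\}\subset E_\alpha,\qquad \sum_{\beta\text{ neighbor of }\alpha}\Lambda_\beta|S_\beta|<\eta_\alpha .
$$
There are smooth periodic functions $\psi_\alpha(s)$ with values in $[-\eta_\alpha,0]$ such that
\begin{equation}\label{psi}
\begin{gathered}
\psi_\alpha'<0\ \text{ outside } S_\alpha,\qquad \psi_\alpha''=0\ \text{ wherever }\psi_\alpha'=0,\\
\psi_\alpha'\le-\Lambda_\beta\ \text{ on } S_\beta\ \text{ for each neighbor }\beta\text{ of }\alpha .
\end{gathered}
\end{equation}
Indeed, let $\psi_\alpha$ descend steeply on the arcs $S_\beta$, descend slowly elsewhere, and climb back inside $S_\alpha$ with flat turning points.

The sets $D_\alpha\times S_\alpha$ are disjoint. So there is a smooth function $\rho(y,s)>0$ equal to $|v_\alpha|$ on each of them. Put $\xi=|w|/\rho(y,s)$. For fixed $y$, the equation $\xi=1$ defines the required closed curve.

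\medskip
{\em Step 4: a smooth minimum on the curve.} Write $f_\alpha=\varphi_\alpha(y)+\psi_\alpha(s)$. Then
$$
\mathcal Lf_\alpha=L_v\varphi_\alpha+\psi_\alpha'\,\mathcal Ls+\tfrac12\psi_\alpha''\,(Zs)^2 .
$$
On the compact set $\{y\in D_\alpha,\ \xi=1\}$ this is negative wherever $\psi'_\alpha=0$, by~\eqref{trans} and~\eqref{psi}. We can therefore choose $\tau_\alpha\in(0,\eta_\alpha)$ such that
\begin{equation}\label{tau}
\mathcal Lf_\alpha<\frac{\sigma^2(\psi_\alpha')^2}{32\,\tau_\alpha}\qquad\text{for } y\in D_\alpha,\ \xi=1 .
\end{equation}

Let $\kappa(z)=\exp\frac{3z}{1+z}$ for $z>-1$, and $\kappa(z)=0$ otherwise. This function is smooth, $\kappa(0)=1$, and $\kappa''=\kappa'(1-2z)/(1+z)^2\ge\kappa'>0$ on $(-1,0]$. Define $V(y,s)$ as the unique solution of
\begin{equation}\label{soft}
\sum_{\alpha:\ y\in D_\alpha}\kappa(z_\alpha)=1,\qquad z_\alpha=\frac{V-f_\alpha}{\tau_\alpha}.
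\end{equation}
Then $\min(f_\alpha-\tau_\alpha)<V\le\min f_\alpha$, so $z_\alpha\le0$ and $\underline\Phi<V<\Phi$. By~\eqref{patch}, the term with index $\alpha$ vanishes near $\partial D_\alpha$. Hence $V$ is smooth by the implicit function theorem. Let $\lambda_\alpha$ be proportional to $\kappa'(z_\alpha)/\tau_\alpha$, with $\sum\lambda_\alpha=1$. Differentiating~\eqref{soft}, and applying $\mathcal L$ to it, we obtain
\begin{equation}\label{LV}
dV=\sum\lambda_\alpha\,df_\alpha,\qquad
\mathcal LV\le\sum\lambda_\alpha\Big(\mathcal Lf_\alpha-\frac{(ZV-Zf_\alpha)^2}{2\tau_\alpha}\Big).
\end{equation}

We claim that
\begin{equation}\label{claim}
\mathcal LV<0\quad\text{whenever }\ \xi=1\ \text{ and }\ \partial_sV=0 .
\end{equation}
Fix such a point, and consider only the indices with $\lambda_\alpha>0$. Since $\sum\lambda_\alpha\psi'_\alpha=0$, one of them, say $\gamma$, has $\psi_\gamma'\ge0$. Then $s\in S_\gamma$ and $w\in E_\gamma$. All the others are neighbors of $\gamma$, so they have $\psi_\alpha'\le-\Lambda_\gamma$. It follows that $\lambda_\gamma\psi_\gamma'\ge(1-\lambda_\gamma)\Lambda_\gamma$. Thus $|\psi_\alpha'|\ge(1-\lambda_\alpha)\Lambda_\gamma$ for every index considered, including $\gamma$. Now
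$$
ZV-Zf_\alpha=\sum_\beta\lambda_\beta\,H\cdot\nabla(\varphi_\beta-\varphi_\alpha)-\psi_\alpha'\,Zs .
$$
By~\eqref{Lam}, the modulus of the sum is at most $(1-\lambda_\alpha)|\sigma|\Lambda_\gamma/4\le|\sigma\psi_\alpha'|/4$. Together with~\eqref{trans}, this gives $|ZV-Zf_\alpha|\ge|\sigma\psi_\alpha'|/4$. By~\eqref{tau}, each term in the bound~\eqref{LV} for $\mathcal LV$ is negative. This proves~\eqref{claim}.

\medskip
{\em Step 5: extension to all $v$.} Choose smooth positive functions $b_0,b$ on $Y$ with $V+b<b_0<\Phi-b$. Choose $\varepsilon_1>0$ with $\varepsilon_1|v|^p<\varepsilon$ on $C$. Put
$$
U_1=b_0+\frac{b}{1+\mu(y)|w|^2},\qquad U_2=V+\frac{b\,(\xi-1)^4}{1+(\xi-1)^4},\qquad U_3=\varepsilon_1|v|^p .
$$
At $w=0$ we have $\mathcal LU_1=L_v(b_0+b)-b\mu|Zw|^2$. Take the smooth function $\mu>0$ so large that this is negative. Note that $U_2<U_1<\Phi$.

Let $\bar r(y)$ be smooth, with $\varepsilon_1\bar r^{\,p}>\Phi$ and $\bar r>3c+2\max_s\rho$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$. Define
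$$
U=\begin{cases}\chi(\xi)\,U_1+(1-\chi(\xi))\,U_2,&\xi\le1,\\[2pt]
\chi\big(\frac{|v|}{2\bar r}\big)\,U_2+\big(1-\chi\big(\frac{|v|}{2\bar r}\big)\big)\,U_3,&\xi\ge1,\end{cases}
$$
and $U(0,v)=\varepsilon_1|v|^p$. We have $U=U_1$ near $w=0$, $U=U_2$ near $\xi=1$, and $U=U_3$ for $|v|\ge2\bar r(y)$. Since $\bar r(y)\to0$ as $y\to0$, the function $U$ is smooth and positive for $x\neq0$. Moreover,
\begin{equation}\label{bounds}
\max(\ell,\Phi/2)\le U\le\max(\Phi,\varepsilon_1|v|^p).
\end{equation}
Hence $U$ is continuous at $0$ and has compact sublevel sets.

Fix $(y,s)$ and differentiate with respect to $|w|$. For $0<\xi<1$, both $U_1$ and $U_2$ have negative derivatives and $U_1>U_2$, so $U$ has a negative derivative. For $\xi>1$, the derivative of $U_2$ is positive. Where $|v|\ge\bar r$, we have $U_3>U_2$ and $|w|>2c$. There the derivative of $|v|^2$ is at least $2(|w|-\sqrt2\,c)>0$, because $\partial w/\partial|w|=(1-i)w/|w|$. So $U$ has a positive derivative for $\xi>1$.

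Thus, for $x\neq0$, the gradient $\nabla_vU$ can vanish only if $w=0$, or if $\xi=1$ and $\partial_sV=0$. On the curve, $U-V$ vanishes to fourth order. By~\eqref{claim} and the choice of $\mu$,
\begin{equation}\label{clf}
x\ne0,\quad\nabla_vU(x)=0\quad\Longrightarrow\quad\mathcal LU(x)<0 .
\end{equation}

\medskip
{\em Step 6: the feedback.} By~\eqref{clf} and a partition of unity, there is a smooth function $G>0$ on $\{x\ne0\}$ such that $\mathcal AU:=\mathcal LU-G|\nabla_vU|^2<0$. Put
$$
u=-G\,\nabla_vU,\qquad u(0)=0,
$$
so that $\mathcal AU$ is the drift of $U$ in the closed loop.

Near $0$ we have $U(\delta y,qv)=q^pU(y,v)$, and~\eqref{clf} also holds for the limit system. Let $\|x\|$ be a smooth homogeneous norm in which $v$ has weight $1$. By compactness of an annulus and~\eqref{scale}, near $0$ we can take $G=G_0\|x\|^{2-p}$ with a large constant $G_0$. This gives $\mathcal AU\le-\gamma_0U$ there, with some $\gamma_0>0$. It also gives $u=O(\|x\|)$, so $u$ is continuous.

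By the same scaling, $\ln U$ has bounded drift and diffusion coefficients on each set $\{0<U\le a\}$. Hence a solution cannot reach $0$ in finite time while it stays in such a set. The stopped process $U(x(t))$ is a nonnegative supermartingale, so
$$
\mathbb P\{\sup\nolimits_t U(x(t))\ge a\}\le U(x^0)/a .
$$
This proves the first two properties in Definition~\ref{def1}. Together with~\eqref{bounds}, it proves~\eqref{tail}.

The process $U(x(t))$ converges almost surely, and $\mathbb E\int_0^\infty|\mathcal AU|\,dt\le U(x^0)$. Since $|\mathcal AU|$ has a positive minimum on each compact set not containing $0$, the limit is zero. Finally, start the process $e^{\gamma_0t}U(x(t))$ at an integer time, and stop it when $x(t)$ leaves the neighborhood where $\mathcal AU\le-\gamma_0U$. It is a nonnegative local supermartingale, so it is almost surely bounded. Almost every path stays in that neighborhood after some integer time, and $U\ge{\rm const}\cdot\|x\|^p$ there. The exponential convergence follows. $\square$

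\section{Full stabilization of a satellite by two jet torques}

Let $R\in SO(3)$ be the attitude of the body, $\omega$ its angular velocity, and $A_i$ its principal moments of inertia. Write $\widehat\omega z=\omega\times z$. The model of~\cite[Section~4]{ZV}, with the full attitude included, is
\begin{equation}\label{jets}
\begin{aligned}
d\omega_1&=\Big(\tfrac{A_2-A_3}{A_1}\,\omega_2\omega_3+u_1\Big)dt+\sigma\omega_1\,dW,&\quad d\omega_3&=\tfrac{A_1-A_2}{A_3}\,\omega_1\omega_2\,dt,\\
d\omega_2&=\Big(\tfrac{A_3-A_1}{A_2}\,\omega_1\omega_3+u_2\Big)dt+\sigma\omega_2\,dW,& dR&=R\,\widehat\omega\,dt .
\end{aligned}
\end{equation}
The vector $\nu$ of~\cite{ZV} is $R^Te_3$.

\begin{theorem}\label{thm2}
The equilibrium $R={\rm Id}$, $\omega=0$ of~\eqref{jets} has a stabilizing feedback if and only if $\sigma\ne0$ and $A_1\ne A_2$.
\end{theorem}

{\em Proof.} If $A_1=A_2$, then $\omega_3$ is constant. If $\sigma=0$, Brockett's necessary condition~\cite{Br,Za} requires the right-hand side to cover a neighborhood of zero. It fails, since $\dot R=0$ implies $\dot\omega_3=0$ (cf.~\cite{BI}).

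In the remaining case, put $y=(R,\omega_3)$ and $v=(\omega_1,\omega_2)$, and take the drift of $v$ as a new control. We get system~\eqref{sys} with
$$
L_v=v_1X_1+v_2X_2+\omega_3X_3+\tfrac{A_1-A_2}{A_3}\,v_1v_2\,\partial_{\omega_3},
$$
where $X_i$ is the vector field $\dot R=R\,\widehat e_i$. For $R=\exp\widehat\theta$ we have $\dot\theta=\omega+\frac12\theta\times\omega+O(|\theta|^2|\omega|)$. As in~\cite{MS}, give weight $1$ to $\theta_1,\theta_2$ and weight $2$ to $\theta_3,\omega_3$. Then $L_v^0$ is obtained from $L_v$ by replacing the fields $X_i$ with
\begin{equation}\label{heis}
X_1^0=\partial_{\theta_1}-\tfrac12\theta_2\,\partial_{\theta_3},\qquad X_2^0=\partial_{\theta_2}+\tfrac12\theta_1\,\partial_{\theta_3},\qquad X_3^0=\partial_{\theta_3}.
\end{equation}

If $\varphi$ is a test function for a subsolution, the polynomial $v\mapsto L_v\varphi$ is nonnegative. Hence $\partial_{\omega_3}\varphi=X_1\varphi=X_2\varphi=0$. These three fields are bracket generating. By Lemma~\ref{lem} and the Chow--Rashevskii theorem, all subsolutions are constant. The same argument applies to $L^0$. The function $g=1+|\omega_3|$ is strict for $\omega_3\ne0$. So Theorem~\ref{thm1} applies with $\ell=0$ and $p=1$. $\square$

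\section{Momentum unloading of a satellite with two rotors}

Let two rotors, with moments of inertia $I_1,I_2$ and relative speeds $\Omega_1,\Omega_2$, be mounted along the first two principal axes. Now $A_i$ are the moments of inertia of the whole system, and $J_i=A_i-I_i>0$. The total angular momentum in the body frame is
$$
K=(A_1\omega_1+I_1\Omega_1,\ A_2\omega_2+I_2\Omega_2,\ A_3\omega_3)^T .
$$
The model of~\cite[Section~5]{ZV}, with the full attitude included, can be written as
\begin{equation}\label{rot}
\begin{aligned}
J_i\,d\omega_i&=\big((K\times\omega)_i-u_i\big)dt+\sigma J_i\omega_i\,dW,\\
I_i\,d(\omega_i+\Omega_i)&=u_i\,dt,\qquad i=1,2,\\
A_3\,d\omega_3&=(K\times\omega)_3\,dt,\qquad dR=R\,\widehat\omega\,dt .
\end{aligned}
\end{equation}
We have read the terms $u_1/I_2$ and $u_2/I_1$ printed there as $u_1/I_1$ and $u_2/I_2$, as the balance of momentum requires. The noise is an external torque on the carrier body, and
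\begin{equation}\label{mart}
d(RK)=\sigma R\,(J_1\omega_1,\ J_2\omega_2,\ 0)^T\,dW .
\end{equation}
The functions $|K|^2$ and $K\cdot\nu$ are listed as integrals in~\cite{ZV}. By~\eqref{mart}, they are conserved only for $\sigma=0$. For $\sigma\ne0$, the inertial momentum $RK$ is a local martingale under every control.

\begin{theorem}\label{thm3}
The equilibrium $R={\rm Id}$, $\omega=0$, $\Omega=0$ of~\eqref{rot} has a stabilizing feedback if and only if $\sigma\ne0$. Moreover, the following holds for $\sigma\neq0$.
\begin{itemize}
\item[a)] For each compact set of initial states and each $\varepsilon>0$, there is a stabilizing feedback such that, for all these states,
$$
\mathbb P\Big\{\sup_{t\ge0}|K(t)|\ge a\Big\}\le\frac{|K(0)|+\varepsilon}{a}\qquad\text{for all } a>0 .
$$
\item[b)] Let $K(0)\ne0$. For every nonanticipating control under which the solution exists for all $t\ge0$ and $K(t)\to0$ almost surely,
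$$
\mathbb P\Big\{\sup_{t\ge0}|K(t)|\ge a\Big\}\ge\frac{|K(0)|}{a}\qquad\text{for all } a\ge|K(0)| .
$$
\end{itemize}
\end{theorem}

{\em Proof.} For $\sigma=0$, the norm $|K|$ is conserved, so there is no stabilizing feedback. Let $\sigma\neq0$. Put $y=(R,K)$, $v=(\omega_1,\omega_2)$ and $\bar K=(K_1,K_2)$, and take the drift of $v$ as a new control. We get system~\eqref{sys} with
$$
L_v=X_0+v_1X_1+v_2X_2+\frac{\sigma^2}{2}\big(J_1v_1\partial_{K_1}+J_2v_2\partial_{K_2}\big)^2 .
$$
Here $X_i$, $i=1,2,3$, is the field $\dot R=R\,\widehat e_i$, $\dot K=K\times e_i$, and $X_0=(K_3/A_3)X_3$. Give weight $1$ to $\theta_1,\theta_2,K_1,K_2$ and weight $2$ to $\theta_3,K_3$. In the notation~\eqref{heis}, the operator $L^0_v$ has the same form, with $X_0,X_1,X_2$ replaced by
$$
Y_0=\frac{K_3}{A_3}\,\partial_{\theta_3},\qquad Y_1=X_1^0-K_2\,\partial_{K_3},\qquad Y_2=X_2^0+K_1\,\partial_{K_3}.
$$
We check the conditions of Theorem~\ref{thm1} for
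$$
p=\tfrac12,\qquad \ell=|K|,\qquad g=1+|K|+\frac{2|K|-|\bar K|}{|K|^{1/2}},
$$
where $g=1$ at $K=0$.

{\em Condition 1).} The function $|K|$ is convex, is invariant under the fields $X_i$, and has no test functions at $K=0$. So it is a subsolution. Also $|K|=O(\|y\|)$ near $0$.

{\em Condition 2).} We show that $g$ is strict whenever $K\ne0$. For $\bar K\neq0$, regard $g$ as a smooth function of $|K|$ and $K_3$. The first-order part of $L_vg$ is then
$$
\frac{K_3\,(K_1v_2-K_2v_1)}{|\bar K|\,|K|^{1/2}} .
$$
If also $K_3\ne0$, then $L_vg<0$ for a suitable small $v$. If $K_3=0$, take $v_i=K_i/J_i$. The noise then acts along the ray through $K$, on which $g=1+|K|+|K|^{1/2}$ has a negative second derivative. So again $L_vg<0$. If $\bar K=0$, replace $|\bar K|$ by $M|\bar K|^2$ in $g$. This gives a test function $\varphi$ with $L_{(1,0)}\varphi<0$ for large $M$.

{\em Condition 3).} Let $f$ be a subsolution with $\ell\le f\le g$ and $f({\rm Id},0)=0$. For each test function $\varphi$, the polynomial $v\mapsto L_v\varphi$ is nonnegative. Its quadratic part is therefore nonnegative, so $f$ is convex in $\bar K$ by Lemma~\ref{lem}. Its constant term $X_0\varphi$ is nonnegative, so $f$ is nondecreasing along $X_0$. But each trajectory of $X_0$ is periodic or stationary. Hence $f$ is constant on these trajectories, and $X_0\varphi=0$ for every test function.

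A nonnegative polynomial with zero constant term has no linear part. Thus $X_1\varphi=X_2\varphi=0$, and $f$ is invariant under the flows of $X_1$ and $X_2$. Rotations about $e_1$ and $e_2$ generate $SO(3)$, so $f(R,K)=\tilde f(RK)$, where $\tilde f=f({\rm Id},\cdot)$. Convexity in $\bar K$ for every $R$ means that $\tilde f$ is convex on $\mathbb R^3$. Since $\tilde f(0)=0$ and $f\le g$,
$$
\tilde f(k)\le\limsup_{t\to\infty}\tilde f(tk)/t\le|k| .
$$
Hence $f=\ell$.

{\em Condition 4).} Let $f$ be a subsolution for $L^0$ with $0\le f\le\|y\|^{1/2}$. As above, $f$ is convex in $\bar K$. It grows sublinearly in $\bar K$, so it does not depend on $\bar K$. Freezing $\bar K$ in a test function $\varphi$ therefore gives another test function. This removes the second-order term and leaves $Y_i\varphi$ unchanged at the point of contact. So $Y_0\varphi+v_1Y_1\varphi+v_2Y_2\varphi\ge0$ for all $v$, whence $Y_1\varphi=Y_2\varphi=0$. Thus $f$ is invariant under $\partial_{K_1},\partial_{K_2},Y_1,Y_2$. These fields are bracket generating, since $[Y_1,Y_2]=\partial_{\theta_3}$ and $[\partial_{K_1},Y_2]=\partial_{K_3}$. It follows that $f=f(0)=0$.

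Theorem~\ref{thm1} now gives a stabilizing feedback with property~a).

Assertion~b) is the gambler's ruin argument. Let $T=\inf\{t:|K(t)|\ge a\}$ and $k=RK$. By~\eqref{mart}, $k(t\wedge T)$ is a bounded martingale. Letting $t\to\infty$, we get $k(0)=\mathbb E[k(T);\,T<\infty]$. So $|K(0)|\le a\,\mathbb P\{T<\infty\}$. $\square$

\medskip
In particular, the critical moment of the peak momentum has order one. Every control as in~b) gives $\mathbb E\sup_t|K(t)|=\infty$. The feedback in~a) gives $\mathbb E\sup_t|K(t)|^r<\infty$ and $\mathbb E|K(t)|^r\to0$ for all $r\in(0,1)$.

The feedback laws above use the full attitude $R$. To stabilize $\nu=e_3$, $\omega=0$, $\Omega=0$ using only the variables of~\cite{ZV}, apply Theorem~\ref{thm1} with $Q=S^2$ and the same $\ell$, $g$, $p$. A subsolution lifts to a subsolution under $R\mapsto R^Te_3$, because a test function for the lift has zero derivative along the fiber. For the limit operators, the lift just adds the variable $\theta_3$. So conditions 3) and 4) follow from those already checked. The same remark applies to the jet model.

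\section{Conclusions}

The noise that is compensated in~\cite{ZV} is enough to bring both satellite models to rest by a continuous time-invariant feedback, provided that $A_1\ne A_2$ in the jet model. For jets it removes a topological obstruction. For rotors it replaces a conservation law by a local martingale property, whose price is the lower bound $|K(0)|/a$ for the probability of a momentum peak of height $a$. Feedback can approach this bound as closely as desired.

These are existence results for the It\^o models. The construction uses large gains, does not respect torque or rotor speed limits, and does not guarantee Lipschitz continuity at the equilibrium. We do not know whether the feedback can be chosen smooth at that point.

\end{document}
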